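# On the Cost of Permissiveness in Blocking Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A permissive software transactional memory (STM) aborts a transaction only when correctness demands it. Kuznetsov and Ravi proved that a permissive opaque STM has executions in which each of the $m$ reads of a transaction contains an expensive (RAW or AWAR) synchronization pattern. Their proof assumes that no operation waits for another transaction to finish. Can waiting remove this cost?

We show that the bound survives, already for two processes, as long as operations do not wait for idle, unrelated, read-only transactions. The theorem also needs much less than opacity and permissiveness. The restriction on waiting is necessary: if it is lifted for reads, for writes, or for updating commits, a permissive opaque STM needs at most three patterns per transaction.

We then let updating commits wait for $r\ge1$ grace periods, while reads, writes and read-only commits are wait-free. With $n\ge4$ processes, some transaction still performs $\min\{m,\lceil (n-3)/r\rceil\}$ expensive reads. This holds for strictly serializable STMs that abort neither write-only transactions nor transactions whose write sets nobody else has accessed. For that class it is tight up to an additive constant.

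Our upper bounds use one unbounded read-modify-write object and unrestricted local computation, and their permissiveness is judged on a linearization of the execution.

## 1 Introduction

An STM can resolve a race between transactions by aborting one of them or by making one of them wait. *Permissiveness* [5] restricts the first option as far as possible: every abort must be needed to preserve correctness, usually *opacity* [6].

Kuznetsov and Ravi [9] measured the price of permissiveness in *read-after-write* (RAW) and *atomic-write-after-read* (AWAR) patterns [2], which correspond to memory fences and atomic instructions. Their main theorem concerns permissive opaque STMs with starvation-free operations. For every $m$, such an STM has an execution in which a transaction performs $m$ reads, each containing a RAW or an AWAR.

Starvation-freedom excludes the second option, waiting for another transaction to finish. Their proof depends on this. It begins by committing an update to an object that a live transaction has read, and a blocking STM can simply delay that commit. They asked whether waiting lowers the cost, and what can be gained by relaxing opacity.

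We first show that the full bound holds under weaker forms of all three hypotheses (Theorem 10).

- **Liveness.** An operation may wait for any updating transaction, any pending operation, and any transaction connected to its own through shared data. We only forbid waiting for a *bystander*: an idle read-only transaction with no such connection.
- **Progress.** A transaction may be aborted whenever another transaction has accessed an object in its write set. We call this *weak permissiveness*.
- **Correctness.** Only committed transactions must be serializable, in an order that respects the order of each process.

In particular, waiting for conflicting transactions, as in two-phase locking or PermiSTM [3], does not help.

Some designs do wait for bystanders. In read-copy update (RCU) [13], a writer waits for a *grace period*, during which all current readers finish. Our second lower bound (Theorem 11) allows $r$ grace periods per updating commit. It assumes strict serializability, weak permissiveness, no aborts of write-only transactions, and wait-free reads, writes and read-only commits. It again yields $m$ expensive reads, provided that $n\ge r(m-1)+4$.

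Finally, we give implementations that show where these bounds end. The table lists the worst-case number of patterns in a transaction with at most $m$ reads.

| Waiting allowed | Lower bound | Upper bound |
|---|---|---|
| For anything except bystanders | $m$ | $m+1$, permissive |
| Updating commits only, for $r\ge1$ grace periods | $\min\{m,\lceil (n-3)/r\rceil\}$ | $\min\{m+1,\lceil n/r\rceil+2\}$, weakly permissive |
| Also for bystanders, by any one of: reads, writes, updating commits | | $3$, permissive |

All the implementations are opaque. They keep their state in one unbounded base object and are meant to establish tightness, not to be practical.

Sections 2 and 3 give the model and two facts about serializations. Section 4 defines the liveness and progress conditions, and Section 5 the cost measure. Section 6 proves the lower bounds. Section 7 presents the implementations, whose proofs are in the Appendix. Sections 8 and 9 discuss related work and open questions.

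## 2 Model

We work in the model of [9].

**Transactions.** There is an unlimited supply of *t-objects*. Each is initially $0$ and can hold at least the values $0$ and $1$. As in [9], transactions are *canonic*: a transaction reads distinct t-objects, then writes distinct t-objects, and then invokes $\mathit{tryC}$ or $\mathit{tryA}$. It is *complete* once it receives $C$ (commit) or $A$ (abort), and *live* from its first invocation until then. An abort is *forceful* unless it answers $\mathit{tryA}$. A live transaction with no pending operation is *idle*.

The sets $\mathit{Rset}(T)$ and $\mathit{Wset}(T)$ contain the t-objects on which $T$ has so far invoked reads and writes. Their union is $\mathit{Dset}(T)$. We call $T$ *read-only* if $\mathit{Wset}(T)=\emptyset$, and *updating* otherwise. An updating transaction without reads is *write-only*. There are five *types* of operations: read, write, updating $\mathit{tryC}$, read-only $\mathit{tryC}$, and $\mathit{tryA}$.

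**Implementations.** There are $n\ge2$ deterministic asynchronous processes, each running one transaction at a time. An event is an invocation, a response, a read or write of a *base object*, or an *atomic section* containing boundedly many such reads and writes. A process accesses base objects only while it has a pending operation. An execution fragment is *solo* if all its events belong to one process.

**Opacity.** A *sequential history* $H$ is a sequence of operations with their responses. Let $\sigma$ be a total order on its transactions. We write $\mathit{val}(\sigma,T,X)$ for the value written to $X$ by the last committed writer of $X$ before $T$ in $\sigma$, or $0$ if there is none. The order $\sigma$ is a *serialization* of $H$ if:

- **(S1)** $T$ precedes $T'$ whenever $T$ completes before the first operation of $T'$ in $H$.
- **(S2)** $T$ precedes $T'\ne T$ whenever $T'$ commits and $T$ successfully reads an object of $\mathit{Wset}(T')$ before that commit in $H$.
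- **(S3)** Every successful read of $X$ by $T$ returns $\mathit{val}(\sigma,T,X)$.

The history is *opaque* if it has a serialization. We write $H\cdot C_T$ for $H$ followed by a successful $\mathit{tryC}$ of $T$.

A *linearization* of an execution is a sequential history that contains its completed operations and some of its pending ones, with responses supplied. It must preserve the order of non-overlapping operations. An implementation is *opaque* if every finite execution has an opaque linearization.

**Serializability.** An implementation is *strictly serializable* if, in every finite execution without live transactions, the committed transactions have a total order that satisfies (S3) and respects the order of non-overlapping transactions. It is *session serializable* if this order need only respect the order of transactions of the same process. Opacity implies strict serializability, which implies session serializability.

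## 3 Preliminaries

Two simple lemmas let us shorten and extend opaque histories.

**Lemma 1.** *Let $\sigma$ be a serialization of $H$. Obtain $H'$ by deleting a possibly empty suffix of the operations of each transaction. If $H'$ is a prefix of $H$, or if no commit of an updating transaction is deleted, then $\sigma$ restricts to a serialization of $H'$.*

**Proof.** Every constraint (S1) or (S2) of $H'$ is a constraint of $H$. If no updating commit is deleted, (S3) is unaffected. If $H'$ is a prefix, consider a writer of $X$ whose commit is deleted. By (S2), it follows in $\sigma$ every other transaction that reads $X$ in $H'$. So no read in $H'$ depends on it. ∎

**Lemma 2.** *Let $\sigma$ be a serialization of $H$. Let $T$ be live in $H$ or absent from $H$; in the latter case append $T$ to $\sigma$.*

1. *The order $\sigma$ remains a serialization when $H$ is extended by any of the following operations of $T$: a read of $X$ returning $\mathit{val}(\sigma,T,X)$, a successful write, a successful read-only $\mathit{tryC}$, or an operation returning $A$.*
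2. *If no transaction after $T$ in $\sigma$ reads an object of $\mathit{Wset}(T)$ in $H$, then $\sigma$ is a serialization of $H\cdot C_T$.*
3. *If $T$ is write-only, moving it to the end of $\sigma$ gives a serialization of $H\cdot C_T$.*

**Proof.** In (1), new ordering constraints arise only if $T$ is new, and they hold because $T$ is last. No writes take effect. In (2), the hypothesis gives the new constraints (S2) and shows that no read is affected by the writes of $T$. In (3), $T$ has no reads and completes last, so it need not precede any transaction. In the last position its writes affect no read. ∎

## 4 Liveness and Progress

### 4.1 TM-liveness properties

We always assume that an operation returns if it runs solo while no other transaction is live.

An operation is *wait-free* if it returns within finitely many of its own steps. An implementation is *starvation-free* if all operations return in every execution in which no process stops during an operation. It is *terminating* if this holds under the further assumption that no transaction stays idle forever or invokes infinitely many operations.

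Two transactions are *related* in an execution if they are joined by a chain of its transactions in which consecutive data sets intersect.

**Definition 3.** A *bystander* for $T$ is an idle read-only transaction that is not related to $T$. A type of operation *ignores bystanders* if the following holds. Whenever a transaction $T$ invokes an operation of that type, and after the invocation all other live transactions are bystanders for $T$, the operation returns when run solo.

In a starvation-free implementation, all operations ignore bystanders. The property also follows from *strict disjoint-access parallelism*, which says that transactions with disjoint data sets never access a common base object that one of them writes.

**Lemma 4.** *In a terminating, strictly disjoint-access parallel implementation, all operations ignore bystanders.*

**Proof.** After the invocation by $T$, let every bystander invoke $\mathit{tryA}$, and schedule all pending operations fairly. The operation of $T$ returns. It reads no base object written by a bystander, so deleting the bystanders' new events leaves a solo run in which it returns. ∎

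To measure longer waits, call a finite extension of an execution a *grace period* if every transaction live at its start has invoked $\mathit{tryC}$ or $\mathit{tryA}$ by its end. New transactions may begin during a grace period. A waiting operation may need to take steps between grace periods, so we count them with a game.

**Definition 5.** Starting from a finite execution $E$, a scheduler and an adversary extend the execution in turns. The scheduler moves first and last, and appends finite fragments without invocations. The adversary moves $r$ times, and appends a grace period each time. An implementation *waits for at most $r$ grace periods* if, for every $E$, the scheduler has a strategy ensuring that all operations pending in $E$ have returned at the end.

Starvation-free implementations satisfy this definition with $r=0$. The scheduler works in favor of the implementation, which only strengthens a lower bound.

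### 4.2 Progress conditions

**Definition 6.** An implementation is *permissive opaque* if every finite execution has an opaque linearization $H$ with the following property. If a prefix of $H$ ends with a forceful abort, then no other response in place of that abort makes the prefix opaque.

**Definition 7.** An implementation is *weakly permissive* if, whenever an execution ends with the forceful abort of $T$, some other transaction $T'$ in it has $\mathit{Dset}(T')\cap\mathit{Wset}(T)\neq\emptyset$.

In particular, a weakly permissive implementation never forcefully aborts a read-only transaction. The transaction $T'$ need not be concurrent with $T$.

**Lemma 8.** *A permissive opaque implementation is weakly permissive and never forcefully aborts a write-only transaction.*

**Proof.** Take an execution that ends with a forceful abort of $T$, and a linearization as in Definition 6. By Lemma 1, the part before the aborted operation is opaque. By Lemma 2(1), that operation must be an updating $\mathit{tryC}$. By Lemma 2(2), another transaction has read an object of $\mathit{Wset}(T)$. By Lemma 2(3), $T$ is not write-only. ∎

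**Overlapping operations.** Definition 6 judges aborts on a linearization, as Kuznetsov and Peri do [8]. On sequential histories it is the condition of [9]. A stricter reading would allow an abort only if changing the response leaves no opaque linearization at all.

Lemma 8 holds under that reading too: delete the aborted operation from an opaque linearization by Lemma 1, and append it with another response by Lemma 2. So our lower bounds apply under both readings.

For upper bounds we use Definition 6, because no starvation-free opaque implementation for three processes meets the stricter reading. To see this, let $S$ read $X$, let $U$ write $1$ to $X$ and commit, and let $T$ read $Y$. If $S$ now writes $1$ to $Y$, it must abort. No process notices if the invocation of the read of $T$ is moved before $U$ starts, but then the order $T,S,U$ would allow $S$ to commit.

## 5 RAW/AWAR complexity

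A process performs a *RAW* if it writes a base object $x$ and later reads a base object $y\neq x$, without writing $y$ in between. It performs an *AWAR* if a read is followed by a write within one atomic section [2]. An execution of an operation is *expensive* if it contains a RAW or an AWAR, and *cheap* otherwise. The *cost* of a transaction is the largest number of pairwise non-overlapping patterns that it performs. Thus $m$ expensive reads cost at least $m$.

The next lemma is the argument of Attiya et al. [2], also used in [9, 10]. It says that a cheap operation can be hidden from all other processes.

**Lemma 9.** *Let $E\cdot\pi$ be an execution in which $\pi$ is a complete, cheap, solo execution of an operation by a process $p$. Let $E\cdot\rho$ be a finite execution in which $\rho$ has no events of $p$. Then $\pi$ can be split as $\pi'\cdot\pi''$ so that $E\cdot\pi'\cdot\rho\cdot\pi''$ is an execution.*

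**Proof.** Let $\pi'$ be the longest prefix of $\pi$ whose events perform no write. Then $E\cdot\pi'\cdot\rho$ is an execution. Since $\pi$ has no AWAR, no read in $\pi''$ comes before the first write. Since $\pi$ has no RAW, every read in $\pi''$ is of a base object that $p$ has already written in $\pi''$. So these reads return the same values when $\rho$ is inserted. ∎

## 6 RAW/AWAR cost of blocking permissive STMs

Informally, a live transaction $S$ is *stale* if a transaction $U$ has overwritten something that $S$ read. A later reader $T$ must be serialized after $U$, and hence after $S$. If $S$ could commit a write to $Y$ without noticing that $T$ has read $Y$, we would get a cycle. This is the cycle used in [9]. A blocking implementation has two ways to avoid it: it can delay $U$, or it can delay $S$.

### 6.1 Waiting for related transactions

To delay $U$ without waiting for bystanders, the implementation must know what $S$ has read. This suggests applying Lemma 9 twice. Either all reads of $S$ are expensive, or we can hide one of them and make $S$ stale. In the second case, hiding a read of $T$ would close the cycle.

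**Theorem 10.** *Let $M$ be a session serializable, weakly permissive implementation whose reads, writes and updating $\mathit{tryC}$ operations ignore bystanders. For every $m\geq1$, $M$ has an execution with at most two processes and three transactions in which a read-only transaction performs $m$ reads, all of them expensive.*

**Proof.** Fix processes $p,q$ and distinct t-objects $X_1,\dots,X_m,Y_1,\dots,Y_m$. From the initial configuration, let $p$ run solo a transaction $S$ that reads $X_1,\dots,X_m$. No other transaction is live and $S$ is read-only, so each read returns a value. If all these reads are expensive, we are done.

*Making $S$ stale.* Otherwise, let the read of $X_k$ be cheap. Let $u$ be its result, and let $E$ be the execution just before its invocation.

After $E$, let $q$ run solo a transaction $U$ that writes a value $u'\ne u$ to $X_k$ and invokes $\mathit{tryC}$. Here $S$ either has not begun or is idle with data set $\{X_1,\dots,X_{k-1}\}$, and so is a bystander for $U$. Hence both operations of $U$ return. Nobody else has accessed $X_k$, so $U$ commits.

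Lemma 9 combines this run of $U$ with the cheap read. We obtain an execution $\beta$ in which $U$ has committed, $S$ has read $u$ from $X_k$, and $S$ is idle and read-only.

*The second reader.* After $\beta$, let $q$ run solo a transaction $T$ that reads $Y_1,\dots,Y_m$. Its data set is disjoint from those of $S$ and $U$, so $S$ is a bystander for $T$. Each read therefore returns a value. We claim that each is expensive.

Suppose that the read of $Y_j$ is cheap. Let $v$ be its result, and let $F$ be the execution just before its invocation. After $F$, let $S$ run solo, write a value $v'\ne v$ to $Y_j$, and invoke $\mathit{tryC}$. The transaction $T$ either has not begun or is idle with data set $\{Y_1,\dots,Y_{j-1}\}$, which meets no other data set. Hence both operations of $S$ return. Nobody else has accessed $Y_j$, so $S$ commits.

By Lemma 9, there is an extension of $F$ in which $S$ commits and $T$ reads $v$ from $Y_j$. Now $T$ is the only live transaction. Let it invoke $\mathit{tryC}$, which returns $C$ because $T$ is read-only.

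Consider the order on $S,U,T$ given by session serializability. Since $U$ is the only writer of $X_k$ and $S$ read $u\neq u'$, $S$ precedes $U$. Since $q$ ran $U$ before $T$, $U$ precedes $T$. But $S$ is the only writer of $Y_j$, so $T$ must read $v'$. This is a contradiction. ∎

By Lemma 8, Theorem 10 contains the theorem of [9]. By Lemma 4, it also applies to every terminating, strictly disjoint-access parallel implementation that is session serializable and weakly permissive, whatever its waiting policy.

### 6.2 Waiting for grace periods

If the commit of $S$ may wait for $T$ to finish, the preceding proof fails. We then use many stale transactions, each committing a write to its own object, and a chain of overlapping readers.

Each reader performs expensive reads of these objects for as long as it can. When it stops, it could read any remaining object cheaply. None of the remaining writers can then commit until this reader moves again, and by that time the next reader has taken over. So a grace period lets only as many writers commit as one reader has expensive reads.

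**Theorem 11.** *Let $M$ be a strictly serializable, weakly permissive implementation that never forcefully aborts write-only transactions. Suppose that its reads, writes and read-only $\mathit{tryC}$ operations are wait-free, and that it waits for at most $r\ge0$ grace periods. If $m\ge1$ and*
$$n\ \ge\ r(m-1)+4,$$
*then $M$ has an execution in which a read-only transaction performs $m$ reads, all of them expensive.*

**Proof.** Suppose that there is no such execution. Put $s=r(m-1)+1$, so that $n\ge s+3$. In the construction, every wait-free operation is run solo.

We first note that any finite execution can be *finished* without invoking new reads or writes. Let pending reads and writes return, and let all idle transactions invoke $\mathit{tryC}$. From then on the empty fragment is a grace period, so the scheduler's strategy completes all transactions. The read-only ones that invoked $\mathit{tryC}$ commit. It follows that a read-only transaction reads $0$ from any object on which no write has been invoked.

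*Step 1: creating $s$ stale transactions.* Start $s$ transactions that each read a t-object $X$, obtain $0$, and stay idle. Let a write-only transaction $U$ write $1$ to $X$ and invoke $\mathit{tryC}$. No other transaction will write $X$.

Play the game of Definition 5 against the scheduler's strategy. In each move, the adversary repeats the following $s$ times.

- Start a new transaction on a free process and let it read $X$.
- If it reads $1$, commit it and stop the game.
- Otherwise, leave it idle and commit the oldest live reader.

A full move commits all $s$ readers that were live at its start, so it is a grace period. If the game is never stopped, the $\mathit{tryC}$ of $U$ has returned by its end, and it returns $C$.

In both cases we reach an execution $\beta$ with $s$ idle transactions $S_1,\dots,S_s$, each of which has read only $X$ and obtained a value other than $1$. The only other transaction that may be live is $U$. Moreover, either $U$ or a reader of the value $1$ has committed in $\beta$.

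Hence $U$ commits in every finished extension of $\beta$ with no other writer of $X$. In the order given by strict serializability:

$(*)$ every committed $S_i$ precedes $U$, and $U$ precedes every committed transaction that begins after $\beta$.

*Step 2: guards.* Each $S_i$ will write $1$ to an object $Y_i$ that no other transaction writes. We consider only extensions of $\beta$ whose new writes are of this form.

Let $F$ be such an extension. Let $R$ be an idle read-only transaction that began after $\beta$, or a transaction yet to begin on a free process. We say that $R$ *guards* $Y_i$ at $F$ if its solo read of $Y_i$ after $F$ would be cheap and would return a value other than $1$.

**Claim.** *Suppose that $R$ guards $Y_i$ at $F$, and that $F\cdot\rho$ is a finite execution in which $\rho$ has no events of the process of $R$. Then neither $S_i$ nor any transaction that read $1$ from $Y_i$ is committed in $F\cdot\rho$.*

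Suppose otherwise. Use Lemma 9 to combine $\rho$ with the cheap read by $R$, and finish the execution. Then $R$ commits. So does $S_i$, either by assumption or because it is the only possible source of the value $1$ in $Y_i$. By $(*)$, $S_i$ precedes $R$, so $R$ must read $1$. This contradiction proves the claim.

*Step 3: the chain of readers.* A transaction $R$ *scans* a set $I$ of t-objects as follows. While there is some $Y\in I$ whose solo read by $R$ from the current configuration would be expensive, $R$ performs that read and $Y$ is removed from $I$.

By our initial assumption, a scan by a new transaction removes at most $m-1$ objects. If it removes none, the transaction has not yet begun. After the scan, a read of any one remaining object would be cheap.

At least two processes $q_0,q_1$ are free after $\beta$. Transaction $R_g$ will run on $q_{g\bmod2}$.

Let $R_0$ scan a set of $s+m-1$ unused t-objects, and call the resulting execution $F_0$. Choose $s$ remaining objects $I_0=\{Y_1,\dots,Y_s\}$. No write has been invoked on them, so $R_0$ guards all of them at $F_0$. Now let each $S_i$ write $1$ to $Y_i$ and invoke $\mathit{tryC}$. The writes succeed by weak permissiveness.

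Start a new game from this execution. The adversary's move number $g$, for $1\le g\le r$, has two parts.

1. A new transaction $R_g$ scans $I_{g-1}$. Let $I_g$ be the remaining set and $F_g$ the resulting execution.
2. The transaction $R_{g-1}$ commits, if it has begun.

This is a grace period, because at its start every live transaction other than $R_{g-1}$ has already invoked $\mathit{tryC}$.

We show by induction that $R_g$ guards every $Y_i\in I_g$ at $F_g$. Its read of $Y_i$ would be cheap, because the scan has ended. Suppose that this read would return $1$. Perform it after $F_g$ and commit $R_g$. The process of $R_{g-1}$ has had no events since $F_{g-1}$, where $R_{g-1}$ guards $Y_i$. This contradicts the claim.

Finally, $|I_r|\ge s-r(m-1)=1$. Take $Y_i\in I_r$. After the scheduler's last move, the $\mathit{tryC}$ of $S_i$ has returned. No other transaction has accessed $Y_i$, so $S_i$ has committed. But $R_r$ guards $Y_i$ at $F_r$, and its process has had no events since. This contradicts the claim. ∎

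## 7 Matching implementations

Our implementations keep a log of operations and a serialization in one unbounded base object. They modify it only by atomic sections, each of which is one AWAR.

Logging every read at once gives cost $m+1$ with no waiting. To do better, a transaction records its reads locally and publishes them later. Waiting must then ensure that no commit overlooks a relevant read. If reads may wait, we admit one reading transaction at a time. If writes may wait, the first write of a transaction waits until all readers have published.

The harder case is when only updating commits may wait, because new readers keep arriving. Here a committing transaction announces a proposed order of the updating transactions and waits for the current readers. New readers check their reads against the proposal and publish only the first one that contradicts it. We show that such a read refutes the proposal permanently. So only finitely many proposals are tried, and the transaction aborts only if all are impossible.

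**Theorem 12.** *With one unbounded base object accessed by reads and atomic sections:*

1. *There is a wait-free permissive opaque implementation in which a transaction with at most $m$ reads, $m\geq1$, has cost at most $m+1$.*
2. *Fix one of the types read, write and updating $\mathit{tryC}$. There is a terminating permissive opaque implementation in which all other types ignore bystanders and every transaction has cost at most $3$. If the fixed type is read or updating $\mathit{tryC}$, all other types are wait-free.*

To bound the number of grace periods, we fix the serialization order as in timestamp ordering [15] and handle $\lceil n/r\rceil$ commits at a time.

**Theorem 13.** *In the same model, for every $r\ge1$, there is an opaque implementation with all the properties assumed of $M$ in Theorem 11, in which every transaction has cost at most $\lceil n/r\rceil+2$.*

Combining these theorems with the lower bounds gives the following.

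**Corollary 14.** *Consider the least achievable worst-case cost of a transaction with at most $m$ reads, $m\geq1$, when base objects may be unbounded.*

1. *Among terminating permissive opaque implementations in which a prescribed set of types ignores bystanders, it is $m$ or $m+1$ if the set contains read, write and updating $\mathit{tryC}$. Otherwise it is at most $3$.*
2. *Among the implementations of Theorem 11, with $r\ge1$ and $n\ge4$, it lies between $\min\{m,\lceil(n-3)/r\rceil\}$ and $\min\{m+1,\lceil n/r\rceil+2\}$. These bounds differ by at most $5$.*

**Proof.** Part 1 follows from Theorems 10 and 12. For part 2, the integer $m'=\min\{m,\lceil(n-3)/r\rceil\}$ satisfies $r(m'-1)\le n-4$, so Theorem 11 applies to it. The upper bound is the better of Theorems 12(1) and 13. ∎

## 8 Related work

The closest result is the permissive lower bound of Kuznetsov and Ravi [9], restated with the starvation-freedom assumption in [14, Theorem 4.26]. It builds on the observation of Crain, Imbs and Raynal [4] that permissiveness and opacity exclude invisible reads. We take the three-transaction cycle from [9] and Lemma 9 from [2]. The new steps in our lower bounds are the creation of stale transactions despite blocking, and the chain of guards.

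Kuznetsov and Ravi later proved two other linear RAW/AWAR bounds. One is $\Omega(m)$, for strictly serializable STMs with wait-free read-only transactions [10]. Its proof inserts a writer into a cheap read, as does the first half of the proof of Theorem 10. The other is $\Omega(n)$, for opaque obstruction-free STMs [11]. Both need a form of disjoint-access parallelism. Theorems 10 and 11 need none, so they also cover global clocks and shared logs.

Kuznetsov and Peri [8] give a log-based STM that is permissive for conflict local opacity and whose reads do not write shared memory. It may abort read-only transactions, so it is not weakly permissive. Our exact commit test follows the same log-based approach. Keidar and Perelman [7] study the computational cost of avoiding unnecessary aborts, which our measure ignores.

Grace periods come from RCU [13]. Pessimistic STMs [1, 12] use them to avoid aborts, but distinguish read-only transactions in advance and serialize the others. In Theorem 12(2), with only updating commits waiting, every transaction reads and writes without waiting and declares nothing in advance.

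## 9 Concluding remarks

The question of [9] about waiting has two answers. Waiting for conflicting transactions leaves the linear bound intact. Waiting for arbitrary transactions reduces the cost to a constant. If only updating commits wait, constant cost requires $\Omega(n)$ grace periods in the worst case.

Two questions remain open. First, the implementation of Theorem 13 is only weakly permissive. For fully permissive STMs that wait for $r$ grace periods, our bounds match when $n\geq r(m-1)+4$, but the cost may exceed $n/r$ substantially for smaller $n$. Second, we do not know whether the constant bound with waiting commits can be achieved in bounded space.

## Appendix A. Implementations and their correctness

### A.1 Common structure

The base object $G$ holds a sequential history $L$, called the *log*, an order $\sigma$ on its transactions, and control data. An *update* is an atomic section that reads $G$ and writes a new value to it. There are no other writes and no other base objects. So the cost of a transaction is its number of updates.

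Each operation takes effect in one of two ways.

- A *logged* operation is appended to $L$ by an update while it is pending. The update may belong to another process. The first operation of a transaction, and every $\mathit{tryC}$ and $\mathit{tryA}$, is logged. Logging the first operation of $T$ also appends $T$ to $\sigma$.
- A *silent* read or write takes effect at a plain read of $G$. It is stored locally, together with the number of operations logged so far.

Every update by $T$ first *flushes* its stored operations. It inserts them into $L$ in program order, each in the gap between logged operations in which it took effect. A process waits by reading $G$ repeatedly.

A read of $X$ by $T$ returns $\mathit{val}(\sigma,T,X)$, evaluated when the read takes effect. Writes succeed, a read-only $\mathit{tryC}$ commits, and $\mathit{tryA}$ aborts.

Let $H$ list the operations in the order in which they take effect. This is a linearization. We prove opacity through the invariant that **$\sigma$ is a serialization of $H$**. By Lemma 2(1), the invariant needs checking only when an updating transaction commits.

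Let $H^-$ be $H$ without its unflushed operations. It differs from $L$ only in the order of silent operations of different transactions within a gap, which has no effect on (S1)–(S3). So, for a live transaction $S$ with no unflushed operations, $L\cdot C_S$ and $H^-\cdot C_S$ have the same serializations. With Lemma 1 this gives:

**(F)** If $L\cdot C_S$ is not opaque, then neither is $H\cdot C_S$.

The *exact decision* for $S$ is as follows. If $L\cdot C_S$ has a serialization, store it as $\sigma$ and log the commit. Otherwise, log the abort. By (F), such an abort satisfies Definition 6. Such a commit preserves the invariant if no read is unflushed, because unflushed writes belong to live transactions and impose no constraints.

**Proof of Theorem 12(1).** Make every write silent unless it is the first operation of its transaction. Log every other operation by one update of its own, using the exact decision for an updating $\mathit{tryC}$. No read is ever unflushed, and no operation waits. A transaction with $k\ge1$ reads makes at most $k+1$ updates, and one without reads makes at most two. ∎

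The next three subsections prove Theorem 12(2).

### A.2 Waiting in reads

The first read of $T$ makes an update that puts $T$ and this read in a FIFO queue. The read is logged by the update that makes $T$ the head of the queue, and $T$ waits until then. A write that begins a transaction is logged at once. All other reads and writes are silent.

A $\mathit{tryC}$ or $\mathit{tryA}$ is logged at once, and removes $T$ from the queue if it is there. Every $\mathit{tryC}$ commits. A write-only transaction moves to the end of $\sigma$ when it commits, and any other transaction keeps its position.

Write-only commits preserve the invariant by Lemma 2(3). Suppose that a transaction $S$ with reads commits. Every other transaction with a read in $H$ was the head earlier, and completed before the first operation of $S$ in $H$. It therefore precedes $S$ in $\sigma$, and Lemma 2(2) applies.

There are no forceful aborts, and a transaction makes at most two updates. Only first reads wait. The head of the queue never waits, so the implementation is terminating.

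### A.3 Waiting in writes

Call a transaction a *writer* if it is live in $L$ and has a write in $L$.

A read or write that begins a transaction is put on a waiting list by an update, and waits until it is logged. At the end of every update, if there is no writer, all operations on the list are logged; we say that their transactions are *admitted*. The first write of a transaction that has already read is logged by its own update.

In both cases, the first write of $T$ returns only after $T$ sees that every transaction live in $L$ is a writer. This remains true until $T$ completes, because nobody is admitted in the meantime. Other reads and writes are silent. A $\mathit{tryC}$ or $\mathit{tryA}$ is logged at once, using the exact decision for an updating $\mathit{tryC}$.

At an exact decision, all transactions live in $L$ are writers, so all their reads have been flushed. Hence the implementation is permissive opaque. A transaction makes at most three updates. A read waits only if there is a writer, and $\mathit{tryC}$ and $\mathit{tryA}$ never wait. So these types ignore bystanders.

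For termination, suppose that an operation waits forever. Then from some point on nobody is admitted. Each admitted transaction eventually completes or becomes a writer. All waiting writes then return, all writers complete, and the waiting list is emptied. This is a contradiction.

### A.4 Waiting in updating commits

A transaction is *open* if it appears in $L$ and has not yet made the update of its $\mathit{tryC}$ or $\mathit{tryA}$. Only open transactions have unflushed operations.

The object $G$ holds a FIFO queue $Q$ of transactions waiting to commit. Let $S$ be its head. A *plan* $\lambda$ is a total order on $S$ and the committed updating transactions. It is *feasible* if some serialization of $L\cdot C_S$ extends it.

A read of $X$ returning $v$ *agrees* with $\lambda$ if both of the following hold:

- $v$ is the last value written to $X$ in the order $\lambda$ with $S$ omitted, or $0$ if there is no such write;
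- $X\notin\mathit{Wset}(S)$, or $S$ is last in $\lambda$.

At most one *round* is in progress at a time. It consists of a plan $\lambda$ and the set $B$ of transactions that were open when it started. A transaction is *young* if its first operation is logged during the round. Every open transaction outside $B$ is young.

**Operations.** A first operation, a read-only $\mathit{tryC}$ and a $\mathit{tryA}$ are logged at once. Later writes are silent. An updating $\mathit{tryC}$ makes an update that adds its transaction to $Q$, and waits until its response appears in $L$.

A later read of $X$ by $T$ reads $G$ and computes $\mathit{val}(\sigma,T,X)$. The transaction *objects* if a round $(\lambda,B)$ is in progress, $T\notin B$, this read disagrees with $\lambda$, and $T$ has never objected before. To object, it logs the read by an update, which evaluates the value again. Otherwise the read is silent.

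Every update ends with the following local computation.

```
while Q is not empty:
    S := head of Q
    if no round is in progress:
        if some plan λ is feasible:
            start the round (λ, set of open transactions)
        else:
            log the abort of S; remove S from Q
    else if some member of B is open:
        exit the loop
    else:
        if λ is feasible:
            σ := the order σ' of Lemma 16
            log the commit of S; remove S from Q
        end the round
```

The loop is finite, because a round that it starts leads in the next iteration to an exit or a commit. A transaction makes at most three updates: one for its first operation, one objection, and one for its last operation. All operations except updating $\mathit{tryC}$ are wait-free.

**Lemma 15.** *While $S$ is the head of $Q$, an infeasible plan remains infeasible. Moreover, if $L$ contains a read of a young transaction that disagrees with the plan of the current round, that plan is infeasible.*

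**Proof.** While $S$ is the head, no other updating transaction commits, and $L$ changes only by gaining further operations of other transactions. By Lemma 1, a plan that is feasible later was feasible earlier.

For the second statement, take a serialization of $L\cdot C_S$ that extends $\lambda$, and a read of $X$ in $L$ by a young transaction $T$. By (S1), all members of $\lambda$ other than $S$ precede $T$. If $X\notin\mathit{Wset}(S)$, then (S3) shows that the read agrees with $\lambda$. If $X\in\mathit{Wset}(S)$, then $T$ precedes $S$ by (S2). So $S$ is last in $\lambda$, and (S3) again gives agreement. ∎

**Lemma 16.** *Suppose that no member of $B$ is open and that $\tau$ is a serialization of $L\cdot C_S$ extending $\lambda$. Obtain $\sigma'$ from $\tau$ by moving all open transactions to the end and then, if $S$ is last in $\lambda$, moving $S$ to the very end. Then $\sigma'$ is a serialization of $H\cdot C_S$.*

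**Proof.** All open transactions are young. We first show that all their reads in $H$ agree with $\lambda$. For reads in $L$, this is Lemma 15.

Suppose that a silent read of a young transaction disagreed. Then that transaction had already objected, necessarily during this round. No updating transaction commits before the round ends, and until then $\sigma$ changes only by appending. So the objection logged the same disagreeing value that caused it. By Lemma 15, this contradicts the feasibility of $\lambda$.

We now check the three conditions. Note that $\sigma'$ extends $\lambda$, and that $L$ contains all operations of transactions that are not open.

*(S1).* The constraints are the same for $L\cdot C_S$ and $H\cdot C_S$. The moved transactions are live in $H$, so (S1) does not require them to precede anything. Moving them to the end therefore preserves (S1).

*(S2).* Consider a constraint that a reader $T$ precede a committed updating transaction $W$.

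- If $T$ is open, it began after every updating commit except that of $S$, so $W=S$. By agreement, $S$ is last in $\lambda$, and hence last in $\sigma'$.
- If $T$ is not open, the constraint holds in $\tau$. It could fail in $\sigma'$ only if $T$ were moved, that is, if $T=S$ and $S$ is last in $\lambda$. But then $S$ does not precede $W$ in $\tau$.

*(S3).* An open transaction follows all members of $\lambda$ other than $S$. It follows $S$ only if $S$ is not last in $\lambda$, in which case it has read nothing in $\mathit{Wset}(S)$. So agreement gives (S3) for its reads.

Any other transaction has the same committed updating predecessors as in $\tau$, except that it may have lost $S$. If it followed $S$ in $\tau$, then by (S2) it has read nothing in $\mathit{Wset}(S)$. So its reads are unaffected. ∎

Lemma 16 gives the invariant. An abort is logged for $S$ only when no plan is feasible, that is, when $L\cdot C_S$ is not opaque. By (F), the implementation is permissive.

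For termination, note that open transactions never wait. So every member of $B$ eventually ceases to be open, and every round ends. A round that ends without a commit has an infeasible plan, which by Lemma 15 is never chosen again for $S$. There are finitely many plans for $S$, so $S$ is eventually decided. As $Q$ is FIFO, every queued transaction is decided. This completes the proof of Theorem 12. ∎

### A.5 A bounded number of grace periods

**Proof of Theorem 13.** Put $b=\lceil n/r\rceil$, and define open transactions as in A.4. First operations, read-only $\mathit{tryC}$ and $\mathit{tryA}$ are logged at once. Later writes are silent.

A write-only transaction commits in one update and moves to the end of $\sigma$. Any other updating $\mathit{tryC}$ joins a FIFO queue $Q$ by an update and waits for its response. Every update ends by applying the following rules until none applies.

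1. A transaction $S$ among the first $b$ in $Q$ that is not yet *active* becomes active, and records the set $B_S$ of open transactions.
2. An active $S$ aborts and leaves $Q$ if $L$ contains a read of an object of $\mathit{Wset}(S)$ by a transaction after $S$ in $\sigma$.
3. An active $S$ to which rule 2 does not apply commits and leaves $Q$ if no member of $B_S$ is open. It keeps its position in $\sigma$.

A later read of $X$ by $T$ first reads $G$. If some active $S$ has $T\notin B_S$ and $X\in\mathit{Wset}(S)$, the read is logged by an update. Otherwise it is silent.

*Opacity.* Write-only commits are covered by Lemma 2(3). Suppose that $S$ commits by rule 3. Every unflushed read belongs to an open transaction outside $B_S$, which began after $S$ became active. That read saw $S$ active and stayed silent, so its object is not in $\mathit{Wset}(S)$. Since rule 2 does not apply, no transaction after $S$ in $\sigma$ has read an object of $\mathit{Wset}(S)$ in $H$. Lemma 2(2) gives the invariant.

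*Progress.* Only rule 2 forcefully aborts a transaction. It never applies to a write-only transaction, and it requires another transaction to have read an object of the write set. All operations except updating $\mathit{tryC}$ are wait-free.

*Cost.* Suppose that $T$ logs a later read because of $S$. Then $S$ was already active when $T$ began, and there are at most $b$ such transactions. Neither $S$ nor $T$ is write-only, so neither moves in $\sigma$, and $T$ follows $S$. After the update, $S$ has either left $Q$ earlier or been aborted by rule 2. So each such $S$ causes at most one update of $T$, and $T$ makes at most $b+2$ updates in all.

*Waiting.* In each move, the scheduler runs pending operations until each has returned or belongs to a transaction in $Q$. Consider a grace period followed by such a move. Every transaction that was open at the start of the grace period has ceased to be open by the end of the move. So every transaction that was active at the start has left $Q$. These are the first $\min\{b,|Q|\}$ members of the queue.

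After the scheduler's first move, $Q$ has at most $n\le rb$ members, and new members join behind them. Hence all operations pending at the start of the game have returned after $r$ grace periods and the scheduler's last move. ∎
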